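\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\setp}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lk}{lk}

\title{Global Exponential Path Following in 3D:\\ A Necessary and Sufficient Condition for Uniformly Regular Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guiding vector field built from two implicit functions is known to converge exponentially to an unbounded 3D path from nearby positions, under bounds on the gradients near the path. We determine when the functions can be chosen so that these bounds hold in the whole space. The path is assumed to be uniformly regular: it is smooth, with bounded derivatives and a tubular neighborhood of fixed radius. We prove that such functions exist if and only if the path is \emph{uniformly unknotted}. This means that every loop that does not link the path can be contracted while its size grows, and its clearance from the path shrinks, by at most a fixed factor. The resulting field has no singular points, is globally Lipschitz, and makes the path globally exponentially stable and input-to-state stable for all positive gains. If the condition fails, then no locally Lipschitz vector field, even a time-varying one, gives global exponential stability with a speed that grows at most linearly in the distance to the path. The condition fails for the parabola, and also for an unknotted path whose arcs are comparable to their chords.
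\end{abstract}

\section{Introduction}

A guiding vector field assigns a velocity to every position of a robot, so that the robot approaches a desired path and then travels along it. In the usual design the path is the common zero set of some functions. The field is the sum of a term tangent to their level sets and a term that decreases their magnitudes \cite{goncalves,kapitanyuk,yaocao}. One path has many such descriptions, and a poor choice creates singular points or slow convergence. It is therefore natural to ask which limitations come from the chosen functions and which come from the path.

Yao and Cao \cite{yaocao} analyzed this design in 3D, with particular attention to unbounded paths. They proved local exponential convergence when, near the path, the two gradients are bounded and their cross product is bounded away from zero. They also obtained local input-to-state stability (ISS). In their example of a helix these bounds happen to hold in the whole space, and the conclusions become global. Their results do not say for which other paths such a description exists.

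Later work showed that global convergence to a closed path is impossible \cite{singfree,topological}, so only unbounded paths are candidates. The topology of the domain of attraction is well understood for compact paths, but that theory does not carry over to noncompact ones \cite{wilson}. Topology is also blind to convergence rates. Recent designs either accept an exceptional set of initial positions \cite{bartelt} or add a virtual coordinate to the controller \cite{singfree,xiao,vangool}. The latter approach can give global exponential convergence, but its vector field lives in a larger space.

This paper settles the question for vector fields on the physical space $\R^3$ and uniformly regular unbounded paths (Assumption~\ref{as:reg}). Firstly, we derive a geometric condition, uniform unknottedness, from the existence of any globally exponentially convergent field that is locally Lipschitz and grows at most linearly in the distance to the path. Secondly, we show that this condition yields two functions that satisfy the bounds of \cite{yaocao} everywhere. Thirdly, we reduce the condition to elementary tests for planar paths and for polynomial paths.

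For this class of paths and fields, the results add the following to \cite{yaocao,singfree,topological}:
1) \emph{A condition for global exponential path following that is both necessary and sufficient.}
2) \emph{A converse theorem: if any field achieves this goal, even a time-varying one, then so does a field of the standard form.}
3) \emph{The same characterization for robots of bounded speed that must reach the path in a time proportional to their initial distance and then converge exponentially.}
4) \emph{An obstruction that is neither local nor topological.}
The sufficiency proof is an existence proof, and its constants are not explicit.

The methods come from geometric function theory and 3-manifold topology. For planar paths our condition reduces to Ahlfors' three-point condition \cite{ahlfors}. Related conditions on filling loops with clearance were studied in \cite{heinonenyang,alestalo}. We use the parametrization theorem of Tukia and V\"ais\"al\"a \cite{tv80} and borrow a finiteness device from \cite{tv82}. Our last example is modeled on Fox's chain stitch \cite{fox}.

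Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:analysis} proves necessity, and Section~\ref{sec:construction} constructs the field. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on the point under consideration, and $A\approx B$ if $A\lesssim B\lesssim A$. A \emph{line} is a closed subset of $\R^3$ homeomorphic to $\R$. By Alexander duality, its complement is connected and has first homology group $\Z$, the isomorphism being the linking number $\lk$. We call a line \emph{unknotted} if the fundamental group of its complement is $\Z$. Loops and discs are continuous images of the circle and the closed disc, and need not be embedded.

The desired path $\setp$ is a line. Put $d(\xi)=\dist(\xi,\setp)$ and $\Omega=\R^3\setminus\setp$. If $\setp=\{\phi_1=\phi_2=0\}$ with $\phi_i\in C^2(\R^3)$, the guiding vector field studied in \cite{yaocao} is
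\begin{equation}\label{eq:gvf}
\chi=\tau-NKe ,
\end{equation}
where $e=(\phi_1,\phi_2)^\top$, $n_i=\nabla\phi_i$, $N=(n_1,n_2)$, $\tau=n_1\times n_2$, and $K=\operatorname{diag}(k_1,k_2)$ with $k_i>0$. The global form of the hypotheses of \cite[Theorem 2]{yaocao} is
\begin{equation}\label{eq:bounds}
\sup_{\R^3}\big(\norm{n_1}+\norm{n_2}\big)<\infty,\qquad \inf_{\R^3}\norm{\tau}>0 .
\end{equation}
We do not take $\phi_1,\phi_2$ as given. Our only standing assumption concerns the path.

\begin{assum}[Uniform regularity]\label{as:reg}
$\setp=\gamma(\R)$, where $\gamma$ is a smooth proper embedding of unit speed, and each derivative of $\gamma$ of positive order is bounded. The normal discs to $\setp$ of some fixed radius are pairwise disjoint.
\end{assum}

This assumption removes all local difficulties. After scaling $\R^3$, we may suppose that the radius is $2$ and the curvature is at most $1/4$. Let $\nu_1,\nu_2$ be a parallel orthonormal normal frame. Then
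\[
\Psi(\sigma,u)=\gamma(\sigma)+u_1\nu_1(\sigma)+u_2\nu_2(\sigma),\qquad u=u_1+iu_2,\quad |u|<2,
\]
is a diffeomorphism onto the tube $\{d<2\}$, and $d(\Psi(\sigma,u))=|u|$. The derivatives of $\Psi$ and $\Psi^{-1}$ of each positive order are bounded. We fix the sign of $\lk$ so that $\theta\mapsto\Psi(\sigma,e^{i\theta})$ has linking number $1$.

\begin{defn}
The path $\setp$ is \emph{uniformly unknotted} if there is $L\ge1$ such that every loop $c$ in $\Omega$ with $\lk(c)=0$ bounds a disc $\Delta$ with
\[
\diam\Delta\le L\diam c,\qquad \dist(\Delta,\setp)\ge \dist(c,\setp)/L .
\]
It has \emph{bounded turning} if the arc of $\setp$ between any $p,q\in\setp$ has diameter $\lesssim\norm{p-q}$. A \emph{rescaled limit} of $\setp$ is a local Hausdorff limit of sets $(\setp-p_n)/r_n$ with $p_n\in\setp$ and $r_n>0$.
\end{defn}

To compare \eqref{eq:gvf} with other designs, we call $X:[0,\infty)\times\R^3\to\R^3$ a \emph{field} if it is continuous and is locally Lipschitz in $\xi$, locally uniformly in $t$. Its trajectories are the solutions of $\dot\xi=X(t,\xi)$, and we write $d_0=d(\xi(t_0))$.

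\begin{thm}\label{thm:main}
Under Assumption~\ref{as:reg}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\setp$ is uniformly unknotted.
\item $\setp$ has bounded turning, and each of its rescaled limits is an unknotted line.
\item $\setp$ is the common zero set of two $C^2$ functions that satisfy \eqref{eq:bounds}.
\item There are a field $X$ and $C\ge1$ such that $\norm X\le C(1+d)$ and all trajectories satisfy
\[
d(\xi(t))\le C d_0\exp\big(-(t-t_0)/C\big),\qquad t\ge t_0\ge0 .
\]
\item There are a field $X$ and $C\ge1$ such that $\norm X\le1$ and all trajectories satisfy
\[
d(\xi(t))\le C d_0\exp\Big(-\frac{t-t_0}{C(1+d_0)}\Big),\qquad t\ge t_0\ge0 .
\]
\end{enumerate}
When these hold, the functions in \textup{(c)} can be chosen smooth with $\norm{D^2\phi_i}\lesssim1/(1+d)$, and then $\chi$ is globally Lipschitz for every $K$.
\end{thm}

Statement (d) is global exponential stability with respect to the true distance. Its growth condition holds for every globally Lipschitz field that is bounded on the path. Statement (e) is the counterpart for bounded speed: the robot enters the tube in time $\lesssim1+d_0$ and then converges exponentially. We prove
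\[
\text{(c)}\Rightarrow\text{(d) and (e)},\qquad \text{(d) or (e)}\Rightarrow\text{(a)}\Rightarrow\text{(b)}\Rightarrow\text{(c)} .
\]
The last implication is the main work.

\section{Analysis of Globally Convergent Vector Fields}\label{sec:analysis}

\subsection{Convergence and Robustness}

The first step is the Lyapunov argument of \cite{yaocao}, carried out globally.

\begin{prop}\label{prop:lyap}
Suppose \textup{(c)} holds, and let $k_1,k_2>0$. Then $\chi$ has no singular points, and there are $C,\lambda>0$ with the following property. For every bounded piecewise continuous $w$, every solution of $\dot\xi=\chi(\xi)+w(t)$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:iss}
d(\xi(t))\le C\exp(-\lambda t)\,d(\xi(0))+C\sup_{[0,t]}\norm w .
\end{equation}
Moreover, $\chi$ satisfies \textup{(d)} and $\chi/\norm\chi$ satisfies \textup{(e)}.
\end{prop}

\begin{proof}
The product of the singular values of $N$ is $\norm\tau$, so they lie in a fixed interval $[\kappa_-,\kappa_+]$ with $\kappa_->0$. Hence $\norm e\le\kappa_+d$. The solution of $\dot\xi=-N(N^\top N)^{-1}e(\xi_0)$ from $\xi_0$ has $e(\xi(t))=(1-t)e(\xi_0)$, and its speed is at most $\norm{e(\xi_0)}/\kappa_-$. It reaches $\setp$ at time $1$, so $\norm e\ge\kappa_-d$.

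Since $N^\top\tau=0$, we have $\norm\tau\le\norm\chi\lesssim1+d$. Thus $\chi$ does not vanish and solutions do not escape in finite time. Let $W=(e^\top Ke)^{1/2}\approx d$. Where $W>0$,
\[
W\dot W=-\norm{NKe}^2+w^\top NKe\le-\kappa_-^2k_{\min}W^2+\kappa_+\sqrt{k_{\max}}\,W\norm w ,
\]
with $k_{\min}$ and $k_{\max}$ the smaller and larger gain. This gives \eqref{eq:iss} and (d). The trajectories of $\chi/\norm\chi$ are those of $\chi$ parametrized by length. The length traveled by a trajectory of $\chi$ in time $t$ is $\lesssim(1+d_0)t$, which gives (e).
\end{proof}

\subsection{A Necessary Condition on the Desired Path}

We now use a convergent field to contract loops. The forward flow provides a disc of the right size, and the backward flow pushes it away from the path.

\begin{prop}\label{prop:nec}
Each of \textup{(d)} and \textup{(e)} implies \textup{(a)}.
\end{prop}

\begin{proof}
A trajectory that starts on $\setp$ stays there, so $X$ is tangent to $\setp$. By uniqueness of solutions, trajectories in $\Omega$ never meet $\setp$.

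Along a trajectory we use the \emph{clock} $\int(1+\norm X)\,dt$, which dominates both the elapsed time and the distance traveled. For a fixed initial time, the position at a given clock reading is continuous in the reading and the initial point. There is $C_1$ such that, for all $R\ge1$,
\begin{equation}\label{eq:capture}
d_0\le R\quad\Longrightarrow\quad d\le\tfrac12\ \text{ once the clock has advanced by }C_1R .
\end{equation}
Indeed, under (d) we have $d\le1/2$ after time $C\log(2CR)$. By then the clock has advanced by at most $(1+C)C\log(2CR)+C^3R$. Under (e) the clock runs at most twice as fast as time. A trajectory with $d_0\le2^j$ satisfies $d\le2^{j-1}$ after time $C(1+2^j)\log(2C)$, and we sum over $0\le j\le\lceil\log_2R\rceil$.

Let $c$ be a loop in $\Omega$ with $\lk(c)=0$, and put $R=\diam c$ and $r=\dist(c,\setp)$. If $R\le r/2$, the cone over $c$ from one of its points is the required disc. So assume $r<2R$. Then $d\le3R$ on $c$.

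If $3R>1$, let $c$ flow forward until each clock reads $3C_1R$. Otherwise leave $c$ in place. The new loop lies in $\{0<d\le\min(1,3R)\}$, and it projects onto an arc $J\subset\setp$ of diameter $\lesssim R$. The punctured tube of radius $\min(1,3R)$ over $J$ has fundamental group $\Z$, detected by $\lk$. The new loop therefore contracts in it. Hence $c$ bounds a disc in $\Omega$ of diameter $\lesssim R$.

Push this disc radially in the tube until $d\ge\min(r,1)$ on it. This fixes $c$ and moves points by at most $r$, so it finishes the proof if $r\le1$.

If $r>1$, place the disc at time $C_1r$ and let it flow backward until each clock has decreased by $C_1r$. This happens at a nonnegative time, and points move by at most $C_1r\lesssim R$. Since $d\ge1$ on the old disc, \eqref{eq:capture} gives $d>r$ on the new one. On the annulus swept out by $c$ we have $d\ge r/C$, because $d(\xi(t))\le Cd_0$ along every trajectory. The new disc and this annulus together form the required disc.
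\end{proof}

\subsection{Rescaled Limits}

Let $\HH=\{z=(s,y):y>0\}$ be the half-plane with the hyperbolic metric $(ds^2+dy^2)/y^2$. Its distance function satisfies
\begin{equation}\label{eq:hyp}
\cosh\dist_\HH(z,z')=1+\frac{(s-s')^2+(y-y')^2}{2yy'} .
\end{equation}
A point $z=(s,y)$ will stand for a location $s$ on the path and a scale $y$. An embedding $g$ is \emph{quasisymmetric} if there is a homeomorphism $\eta$ of $[0,\infty)$ such that $|x-x'|\le t|x-x''|$ implies $\norm{g(x)-g(x')}\le\eta(t)\norm{g(x)-g(x'')}$. The next lemma is derived from \cite{tv80} in the Appendix.

\begin{lem}\label{lem:param}
Suppose $\setp$ has bounded turning. There is an increasing diffeomorphism $\sigma$ of $\R$, with $|\sigma^{(k)}|\lesssim(\sigma')^k$ for each $k\ge2$, such that $g=\gamma\circ\sigma$ is quasisymmetric. The functions
\[
\rho(z)=\diam g([s-y,s+y]),\qquad a(z)=y\,\sigma'(s)
\]
have the following properties.
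\begin{enumerate}[label=\textup{(\roman*)}]
\item A bound on $\dist_\HH(z,z')$ gives bounds on $|\log(\rho(z')/\rho(z))|$ and $\norm{g(s)-g(s')}/\rho(z)$. Conversely, bounds on these two quantities give a bound on $\dist_\HH(z,z')$.
\item $\rho\approx a$ on $\{a<2\}$, and $\rho\gtrsim1$ elsewhere.
\end{enumerate}
\end{lem}

Given a sequence $z_n=(s_n,y_n)$, define
\[
g_n(t)=\big(g(s_n+y_nt)-g(s_n)\big)/\rho(z_n),\qquad \setp_n=g_n(\R).
\]
Every set $(\setp-p)/r$ has this form, since $\rho(s,\cdot)$ takes all positive values. The maps $g_n$ are quasisymmetric with a common $\eta$, and they are normalized. So they are locally equicontinuous, and they tend to infinity with $|t|$ uniformly in $n$ \cite[Ch.~10]{heinonen}. A subsequence therefore converges to a quasisymmetric embedding $g_\infty$, uniformly as maps from $\R\cup\{\infty\}$ to the sphere $\R^3\cup\{\infty\}$.

Thus the rescaled limits are exactly the lines $\setp_\infty=g_\infty(\R)$. Moreover, let a compact set miss $\setp_\infty$. For large $n$, the maps $g_n$ and $g_\infty$ are homotopic in its complement in the sphere. All loops in the set then have the same linking number with $\setp_n$ as with $\setp_\infty$.

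\begin{prop}\label{prop:ab}
\textup{(a)} implies \textup{(b)}.
\end{prop}

\begin{proof}
Let $p,q\in\setp$ and $R=\norm{p-q}>0$. Take small circles around $\setp$ at $p$ and at $q$, and join them in $\Omega$ by a curve close to the segment $[p,q]$. Traversing the circles in opposite senses gives a loop $c$ with $\lk(c)=0$, all of whose points are at distance less than $2R$ from $p$. By (a), $c$ bounds a disc in $B\setminus\setp$, where $B$ is the open ball of radius $(4L+2)R$ about $p$.

Let $J$ be the component of $\setp\cap B$ through $p$, and close it up by an arc on $\partial B$. If $q\notin J$, then $c$ links this closed curve once, although the disc misses it. Hence $q\in J$, and $\setp$ has bounded turning.

Now let $c$ be a loop that has linking number zero with a rescaled limit $\setp_\infty$. Condition (a) is invariant under similarities. So for large $n$, the loop $c$ bounds a disc inside a fixed ball, at a fixed positive distance from $\setp_n$. For large $n$ this disc misses $\setp_\infty$. Thus $\lk$ is injective on $\pi_1(\R^3\setminus\setp_\infty)$.
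\end{proof}

\section{Construction of the Vector Field}\label{sec:construction}

In this section we assume (b). In particular $\pi_1(\Omega)=\Z$, because a translate of $\setp$ is a rescaled limit. We shall build cylindrical coordinates $\HH\times S^1\to\Omega$ whose distortion is bounded at every location and scale. The function $\phi_1+i\phi_2$ will then be given by a radius and an angle.

We use the following facts about 3-manifolds. The first four are classical; see \cite{hempel}.
\begin{itemize}
\item \emph{Alexander's theorem.} A smooth embedded sphere in $\R^3$ bounds a ball.
\item \emph{Loop theorem.} If an embedded two-sided torus is not $\pi_1$-injective, then some essential circle on it bounds an embedded disc whose interior misses the torus.
\item \emph{Sphere theorem.} An orientable 3-manifold with $\pi_2\ne0$ contains an embedded sphere that is not null-homotopic.
\item A diffeomorphism between the boundaries of two solid tori extends over them if it maps a meridian to a meridian.
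\item \emph{Gabai's theorem} \cite[Corollary 6.18]{gabai}. In a compact oriented 3-manifold, the singular and embedded Thurston norms agree. In particular, the homology class of any continuous map of a torus is represented by disjoint embedded spheres and tori.
\end{itemize}

\subsection{A Continuous Model}

For $M\ge1$ and $z=(s,y)$, define
\[
\B_M(z)=\{\xi:\ \norm{\xi-g(s)}<M\rho(z),\ d(\xi)>\rho(z)/M\}.
\]
Lemma~\ref{lem:param} has three consequences that we use repeatedly.
\begin{enumerate}[label=(B\arabic*)]
\item If $\dist_\HH(z,z')\le R$, then $\B_M(z')\subset\B_{M'}(z)$, where $M'$ depends only on $M$ and $R$.
\item $\B_M(z)$ and $\B_M(z')$ are disjoint once $\dist_\HH(z,z')$ exceeds a bound depending only on $M$.
\item For all $R,\delta>0$ there is $\delta'>0$ such that $\{a<\delta\}$ contains the $R$-neighborhood of $\{a<\delta'\}$.
\end{enumerate}
The complement of $\B_M(z)$ is connected and unbounded. Hence the compact region bounded by a closed connected surface in $\B_M(z)$ lies in $\B_M(z)$. By Alexander's theorem and the sphere theorem, every component of $\B_M(z)$ has $\pi_2=0$.

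\begin{lem}\label{lem:fill}
There is $M_0$ such that every $\B_{M_0}(z)$ contains a loop with $\lk=1$. For each $M$ there is $M'$ with the following properties, for all $z$. Any two points of $\B_M(z)$ can be joined in $\B_{M'}(z)$, and any loop in $\B_M(z)$ with $\lk=0$ contracts in $\B_{M'}(z)$.
\end{lem}

\begin{proof}
Suppose that an assertion fails at $z_n$ with $M_0=n$, or with $M$ fixed and $M'=n$. Rescale at $z_n$ and pass to a limit $\setp_\infty$. Every compact subset of $\R^3\setminus\setp_\infty$ lies in the rescaled $\B_n(z_n)$ for large $n$. A loop that links $\setp_\infty$ once thus gives a contradiction in the first case.

In the second case, for large $n$ the rescaled sets $\B_M(z_n)$ lie in one compact connected polyhedron $\mathcal K\subset\R^3\setminus\setp_\infty$. This provides the connecting curves. The group $\pi_1(\mathcal K)$ is finitely generated and its image under $\lk$ is cyclic. So the kernel of $\lk$ is normally generated by finitely many loops. By (b), these loops contract in one compact subset of $\R^3\setminus\setp_\infty$ containing $\mathcal K$. Every loop in the kernel then contracts there, which is a contradiction.
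\end{proof}

On $\HH\times S^1$ we take all derivatives in the frame $y\partial_s,\ y\partial_y,\ \partial_\theta$. A smooth map $F$ into $\R^3$ is \emph{controlled} if
\[
\norm{D^kF}\lesssim\rho\ \text{ for each }k\ge1,\qquad \norm{(DF)^{-1}}\lesssim1/\rho .
\]
Near the path we already have such coordinates, namely
\[
F_0(z,\theta)=\Psi\big(\sigma(s),\,a(z)e^{i\theta}\big),\qquad a(z)<2 .
\]
This is a diffeomorphism onto $\{0<d<2\}$. It is controlled by Lemma~\ref{lem:param}, because $y\partial_s\sigma=y\partial_ya=a$, $y\partial_sa=O(a^2)$, and all higher derivatives of $\sigma$ and $a$ are $O(a)$.

We shall make infinitely many choices and need bounds that are uniform over them. As in \cite{tv82}, we arrange that only finitely many different choices occur up to similarity. Tile $\HH$ by the squares
\[
Q=[j2^k,(j+1)2^k]\times[2^k,2^{k+1}],\qquad j,k\in\Z .
\]
To $Q$ we attach the chart $z\mapsto2^k(z+(j,0))$ of $\HH$. We also attach a chart $\xi\mapsto2^l(\xi+p)$ of $\R^3$, where $l\in\Z$ and $p\in\Z^3$ satisfy $2^l\approx\rho$ and $\norm{2^lp-g(s)}\lesssim\rho$ on $Q$. For squares within a given hyperbolic distance of each other, the changes of charts range over a finite set.

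Consider a family of sets or maps, each attached to a square, with boundedly many per square. It is of \emph{finite type} if only finitely many different objects appear when its members are read in their charts. Smooth embeddings of compact three-dimensional pieces of $\HH\times S^1$ that form a family of finite type are controlled, with uniform constants. We use the following rule.

\begin{quote}
Suppose that the requirements on each member of a new family involve only members of finite-type families within a bounded distance, and labels from a finite set. Then only finitely many different problems arise in the charts. Solving each of them once gives a new family of finite type.
\end{quote}

Fix a smooth function $\beta_0:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$.

\begin{lem}\label{lem:model}
There are $M_1\ge1$, $\delta\in(0,1)$ and a continuous proper map $f:\HH\times S^1\to\Omega$ of degree $\pm1$ with the following properties.
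\begin{enumerate}[label=\textup{(\roman*)}]
\item The loop $\mu_z=f(z,\cdot)$ lies in $\B_{M_1}(z)$, and $\lk(\mu_z)=1$.
\item Over $\{a<\delta\}$, the map $f$ is a smooth embedding, and its restrictions to the squares there are of finite type.
\item For each $\delta'\le\delta$, the map $F_0+\beta_0(\log(a/\delta'))(f-F_0)$ is controlled over $\{a<\delta\}$, and it also satisfies \textup{(i)} there.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the restrictions of $F_0$ over slightly enlarged squares in $\{a<1\}$. Read in their charts, they form a precompact set in $C^1$. Replace each by a nearest member of a finite $\varepsilon$-net of smooth maps, and glue by a partition of unity of finite type. This gives a map $F_1$ of finite type over some set $\{a<\delta_1\}$, with
\[
\norm{F_1-F_0}+\norm{DF_1-DF_0}\lesssim\varepsilon\rho .
\]
For small $\varepsilon$, the map $F_0^{-1}\circ F_1$ is uniformly $C^1$-close to the identity. So $F_1$ is an embedding, after decreasing $\delta_1$. The derivatives of $\log a$ are bounded on $\{a<2\}$. Hence one small $\varepsilon$ makes (iii) true for $F_1$ and all $\delta'$.

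Let $Z$ be the union of the squares contained in $\{a<\delta_1\}$. By (B3), it contains a neighborhood of some set $\{a\le\delta\}$. With each point it contains all points vertically below it, so $Z$ is contractible. Put $f=F_1$ over $Z$. We extend $f$ cell by cell, using the cell structure of the tiling and the cell structure of $S^1$ with one vertex $0$.

Over each remaining vertex, choose a loop from Lemma~\ref{lem:fill}. For each remaining edge $I$, map $I\times\{0\}$ to a connecting curve from that lemma. The integers $\lk f(\partial Q\times\{0\})$ form a cellular 2-cocycle of the pair $(\HH,Z)$, and $H^2(\HH,Z;\Z)=0$. By inserting powers of the vertex loops into the connecting curves, we can therefore make all these integers zero.

The boundary of every 2-cell, $Q\times\{0\}$ or $I\times S^1$, now has linking number zero. We fill it by Lemma~\ref{lem:fill}. We then fill the 3-cells, using $\pi_2=0$. By (B1), each stage takes place in sets $\B_M(z)$ with a uniform $M$. This proves (i).

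Properness follows from (B2). By (B2) and (B3), a point $f(z,\theta)$ with $a(z)$ small has all its preimages over $\{a<\delta\}$. It thus has exactly one preimage, and the degree is $\pm1$.
\end{proof}

Away from the path, $f$ is neither injective nor smooth. We shall replace it by a diffeomorphism in a fixed number of steps. Objects induced by $f$ over $\{a<\delta\}$ are called \emph{standard}. In each step we make the standard choice whenever the choice and all its data lie over squares in that set and those data are standard. By (B3), the final result will be standard over some $\{a<\delta'\}$.

\subsection{Embedded Tori and Annuli}

\begin{lem}\label{lem:solid}
Let $T\subset\Omega$ be a smooth embedded sphere or torus, and let $V$ be the compact region that it bounds. Then $V\subset\Omega$. If $V$ contains a loop with $\lk=1$, then $V$ is a solid torus and this loop generates $\pi_1(V)$.
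\end{lem}

\begin{proof}
The path is connected, unbounded and disjoint from $T$, so it misses $V$. A ball in $\Omega$ contains no loop with $\lk=1$. Hence $T$ is a torus if $V$ contains such a loop.

Since $\pi_1(\Omega)=\Z$, the loop theorem gives a compressing disc for $T$ in $\Omega$. Surgery along it produces a sphere, which bounds a ball in $\Omega$. If the disc were outside $V$, this ball would contain $V$, which is impossible. So the disc is inside, and $V$ is a ball with one handle. Finally, $\lk:\pi_1(V)\cong\Z\to\Z$ takes the value $1$ on the given loop, so that loop is a generator.
\end{proof}

We next draw a wall with very large bricks in $\HH$. Let $m$ be a large power of $2$, and put $y_k=m^{5k}$ and $\ell_k=y_{k+2}$ for $k\in\Z$. The wall consists of the horizontal lines $y=y_k$ and the vertical segments $\{j\ell_{k+1}\}\times[y_k,y_{k+1}]$ with $j$ odd. It is a trivalent graph. Consecutive vertices on the line $y=y_k$ differ in $s$ by $\ell_k$ or $2\ell_k$. To each vertex $v$ and each edge $E$ we assign a rectangle:
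\begin{align*}
v&=(s,y_k): & D_v&=[s-\tfrac{\ell_k}4,\,s+\tfrac{\ell_k}4]\times[m^{-2}y_k,\,m^2y_k],\\
E&=[s,s']\times\{y_k\}: & D_E&=[s+\tfrac{\ell_k}8,\,s'-\tfrac{\ell_k}8]\times[m^{-1}y_k,\,my_k],\\
E&=\{s\}\times[y_k,y_{k+1}]: & D_E&=[s-\tfrac{\ell_k}{16},\,s+\tfrac{\ell_k}{16}]\times[y_k,\,y_{k+1}].
\end{align*}
We round the corners within hyperbolic distance $1$, so that the rectangles are smooth, convex in the Euclidean sense, and of finite type.

Say that sets are \emph{far} apart if their hyperbolic distance tends to infinity with $m$, uniformly over the wall. Formula \eqref{eq:hyp} gives the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item Two distinct rectangles are far apart, unless they are $D_v$ and $D_E$ with $v$ an end of $E$.
\item In that case their boundaries cross at right angles in two points, which are far apart. For fixed $R$ and large $m$, a point of one boundary within distance $R$ of the other lies within distance $R'$ of a crossing point. Here $R'$ does not depend on $m$.
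\item Each of $D_v\cap D_E$, $D_v\setminus D_E$ and $D_E\setminus D_v$ then contains a \emph{test point}, which is far from the boundaries of all rectangles.
\end{enumerate}
As test points we take $(s+3\ell_k/32,y_k)$ and $(s\pm3\ell_k/16,y_k)$ for each vertex $(s,y_k)$, the midpoints of the horizontal edges, and the points at heights $my_k$, $m^{5/2}y_k$ and $m^4y_k$ on the vertical edges. The loops $\mu_z$ over test points are called \emph{test loops}.

The constants $R_0,M_2,M_3$ in the next two proofs do not depend on $m$. We fix $m$ so large that, for points that are far apart, (B2) applies with all these constants. Other constants may depend on $m$.

For each rectangle $D$, take a dyadic grid in its chart, and let $\N_D$ be the union of the closed cubes that meet $f(\partial D\times S^1)$. We use one mesh for all charts, so fine that
\[
\N_D\subset\bigcup_{z\in\partial D}\B_{2M_1}(z).
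\]
The sets $\N_D$ are of finite type and miss all test loops. Two of them are disjoint if their rectangles are far apart.

\begin{lem}\label{lem:tori}
There is a finite-type family of smooth solid tori $V_D\subset\Omega$ whose boundaries $T_D$ lie in the interior of $\N_D$. A test loop $\mu_z$ lies in $V_D$ if and only if $z\in D$.
\end{lem}

\begin{proof}
Choose $R_0$ such that $\B_{2M_1}(z)$ and $\B_{2M_1}(z')$ are disjoint when $\dist_\HH(z,z')\ge R_0$. Consider the points at distance at least $R_0$ from $\partial D$. Those inside $D$ form a convex set, and those outside form the complement of a relatively compact convex set. Both statements hold because a hyperbolic ball of radius $R_0$ is a Euclidean disc whose center and radius depend linearly on $(s,y)$. So the loops $\mu_z$ over these points form two connected sets $Y_{\rm in}$ and $Y_{\rm out}$. Both miss $\N_D$, and $Y_{\rm out}$ is unbounded.

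All preimages under $f$ of a point of $Y_{\rm in}$ lie over the interior of $D$. The winding number of $f(\partial D\times S^1)$ about that point is therefore $\deg f=\pm1$. Apply Gabai's theorem in a compact neighborhood of this singular torus inside $\N_D$. We obtain embedded spheres and tori with the same total winding number. One of them, $T_D$, must enclose $Y_{\rm in}$, and it cannot enclose $Y_{\rm out}$. By Lemma~\ref{lem:solid}, it bounds a solid torus.

The only requirement on $T_D$ is that it be a sphere or torus in the interior of $\N_D$ that encloses a marked component of $\R^3\setminus\N_D$. So the family can be chosen of finite type. The standard choice is $T_D=f(\partial D\times S^1)$.
\end{proof}

We write $T_v,V_v,\N_v$ and $T_E,V_E,\N_E$ for the objects that belong to $D_v$ and $D_E$. The solid tori $V_v$ are pairwise disjoint. Indeed, their boundaries are disjoint, and each contains a test loop that lies in none of the others.

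\begin{lem}\label{lem:annuli}
There is a finite-type family of pairwise disjoint smooth annuli $\mathcal A_E$, one for each edge, with the following properties. If $E$ has ends $v$ and $v'$, then $\mathcal A_E$ lies in $\N_E\cup\N_v\cup\N_{v'}$ and runs from $T_v$ to $T_{v'}$. It meets these tori transversally in circles with $\lk=\pm1$. Its interior misses all the vertex solid tori.
\end{lem}

\begin{proof}
Perturb each $T_E$ inside $\N_E$ so that it is transverse to the two adjacent vertex tori.

\emph{Step 1: the intersection circles.} Let $c$ be a circle of $T_v\cap T_E$, and put $n=\lk(c)$. By (W2), (B1) and (B2), $c$ lies in $\B_{M_2}(z_*)$ for a crossing point $z_*$ and a constant $M_2$. By Lemma~\ref{lem:fill}, $c$ is homologous to $n\mu_{z_*}$ in $\B_{M_3}(z_*)$ for a constant $M_3$. This set misses all test loops.

Let $D$ be $D_v$ or $D_E$, and let $\mu$ be a test loop in $V_D$. The linking numbers with $\setp$ and with $\mu$ define a map $H_1(T_D)\to\Z^2$. Since $\mu$ generates $\pi_1(V_D)$, this map sends a meridian to $(0,\pm1)$ and a longitude to $(1,*)$. It is therefore an isomorphism. The image of $c$ is $n(1,n')$, where $n'$ is the linking number of $\mu_{z_*}$ with $\mu$. An embedded circle on a torus either bounds a disc or represents a primitive class. Hence either $n=0$ and $c$ bounds a disc on both tori, or $n=\pm1$.

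\emph{Step 2: surgery.} On $T_v$, take an innermost disc bounded by one of the circles with $n=0$, considering all three adjacent edge surfaces together. Cut the corresponding edge surface along that circle, and cap it with two nearby parallel copies of the disc. Repeat until no such circles remain on $T_v$. This is a finite procedure inside $\N_v$ that uses only local data, so it preserves finite type. We carry it out at all vertices.

The edge surfaces remain embedded and pairwise disjoint. Each $T_E$ has been cut only along inessential circles, so it has become one torus $T_E'$ and some spheres. Their union is homologous to $T_E$ in $\N_E\cup\N_v\cup\N_{v'}$. By Lemma~\ref{lem:solid}, the spheres enclose no test loop. Thus $T_E'$ encloses the same test loops as $T_E$.

\emph{Step 3: the annulus.} Suppose $T_E'$ and $T_v$ were disjoint. They would then divide $\R^3$ into three regions. But $\setp$ and the three test loops from (W3) realize all four combinations of lying inside or outside these tori. So $T_E'$ meets $T_v$, and likewise $T_{v'}$. It meets no other vertex torus.

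All remaining intersection circles have $\lk=\pm1$, so they cut $T_E'$ into annuli. One of these runs from $T_v$ to $T_{v'}$, and we call it $\mathcal A_E$. Its interior misses all vertex tori. It is not contained in any vertex solid torus, because those are disjoint and it touches two of them.
\end{proof}

For each edge $E$, fix one of the two arcs $\alpha_E$ of $\partial D_E$ that join $\partial D_v$ to $\partial D_{v'}$ outside $D_v$ and $D_{v'}$. If $T_E$, $T_v$ and $T_{v'}$ are standard, then $T_E$ needs no perturbation or surgery. The standard choice is then $\mathcal A_E=f(\alpha_E\times S^1)$.

\subsection{Global Cylindrical Coordinates}

\begin{prop}\label{prop:coord}
There is a controlled diffeomorphism $H:\HH\times S^1\to\Omega$ with $H(z,\theta)\in\B_M(z)$ for some $M$. Where $a(z)$ is below a fixed positive bound,
\begin{equation}\label{eq:near}
H(z,\theta)=F_0\big(z,\theta+\psi(s)\big),
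\end{equation}
and each derivative of $\psi\circ\sigma^{-1}$ of positive order is bounded.
\end{prop}

\begin{proof}
\emph{Step 1: an embedded skeleton.} Let $\Gamma\subset\HH$ be the trivalent graph formed by the circles $\partial D_v$ and the arcs $\alpha_E$. Its faces are the discs $D_v$ and one disc for each brick. They have bounded diameter. For each face $G$, every component of $\Gamma\setminus\partial G$ is unbounded. Indeed, each edge that leaves $\partial G$ leads to a horizontal row or half-row of the wall that avoids $G$.

Let $\Sigma$ be the union of the tori $T_v$ and the annuli $\mathcal A_E$. Parametrize each $\mathcal A_E$ by $\alpha_E\times S^1$, so that the circles have $\lk=1$. On each $T_v$ this parametrizes three disjoint parallel circles with matching orientations. Any matching of three points with three such circles respects cyclic order up to reversal. Also, the orientation-preserving diffeomorphisms of $S^1$ form a connected group. So the three parametrizations extend to a diffeomorphism $\partial D_v\times S^1\to T_v$. We obtain a homeomorphism $h:\Gamma\times S^1\to\Sigma$ of finite type, with $h(z,\theta)\in\B_M(z)$ for some $M$.

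\emph{Step 2: the complementary regions.} For a face $G$, let $W_G\subset\Omega$ be the compact region bounded by $h(\partial G\times S^1)$. No component of $\Sigma\setminus\partial W_G$ is relatively compact in $\Omega$, so all of them lie outside $W_G$. Hence the interior of $W_G$ is a component of $\Omega\setminus\Sigma$. Different faces give different components, since their boundaries differ.

Each edge of $\Gamma$ borders two faces. The annulus over it therefore has one region $W_G$ on each side. Near a circle over a vertex of $\Gamma$, each of the three sectors cut out by $\Sigma$ adjoins such an annulus. It follows that $\bigcup_GW_G$ is open. The family is locally finite in $\Omega$, because $W_G\subset\B_{M'}(z)$ for $z\in G$ and a uniform $M'$. So the union is also closed, and it equals $\Omega$.

\emph{Step 3: a circle bundle.} Extend $h$ to a smooth embedding of $U\times S^1$, where $U$ is a thin neighborhood of $\Gamma$ with smooth boundary, so that $(U\cap G)\times S^1$ goes into $W_G$. This is done with tubular neighborhoods, first near the circles where the annuli meet the tori transversally, and then along the rest of $\Sigma$.

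Let $G'$ be the closed disc that remains of $G$ when the interior of $U$ is removed. By Lemma~\ref{lem:solid}, $h(\partial G'\times S^1)$ bounds a solid torus $W_G'$, which is $W_G$ with a collar removed. Let $\vartheta$ be an angle function of degree one on a narrow collar of $\partial G'$ in $U\cap G$. There is a unique integer $n_G$ such that the curve $z\mapsto h(z,n_G\vartheta(z))$, $z\in\partial G'$, has $\lk=0$. This curve is a meridian of $W_G'$. Consequently the map
\[
h_G(z,\theta')=h\big(z,\theta'+n_G\vartheta(z)\big)
\]
extends smoothly from the collar to a diffeomorphism of $G'\times S^1$ onto $W_G'$.

All these choices are local, so we make them of finite type. In particular, the integers $n_G$ are bounded. The maps $h$ and $h_G$ differ by rotations of $S^1$. They therefore make $\Omega$ a principal circle bundle $\pi:\Omega\to\HH$ with controlled local trivializations. Over some set $\{a<\delta'\}$ with $\delta'\le\delta$, all of them equal $f$.

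\emph{Step 4: removing the twist.} Define a connection form $\omega$ as follows. In the trivialization $h$, away from the collars, put $\omega=d\theta$. In the trivialization $h_G$, put $\omega=d\theta'+n_G\,b_G\,d\vartheta$. Here $b_G$ is a cutoff function of finite type, equal to $0$ near $G'$ and to $1$ near the other edge of the collar. Then
\[
d\omega=q(s,y)\,y^{-2}\,ds\wedge dy ,
\]
where $q$ is of finite type and vanishes on $\{a<\delta'\}$. In particular $|\partial_s^kq|\lesssim y^{-k}$. Put
\[
A(s,y)=\int_y^\infty q(s,t)\,t^{-2}\,dt .
\]
Then $d(A\,ds)=d\omega$, $\partial_yA=-q/y^2$, and
\begin{equation}\label{eq:A}
|\partial_s^kA|\lesssim y^{-k-1}\qquad(k\ge0).
\end{equation}
So the form $A\,ds$ and all its derivatives are bounded in our frame.

The form $\omega-A\,ds$ is closed and has period $2\pi$ on a fiber. It thus equals $d\Theta$ for a map $\Theta:\Omega\to S^1$. In each local trivialization, $\Theta$ differs from the fiber coordinate by a function of $z$ whose derivatives are uniformly bounded. Hence $H=(\pi,\Theta)^{-1}$ is a controlled diffeomorphism, and $H(z,\theta)\in\B_M(z)$ for some $M$.

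\emph{Step 5: the form near the path.} On $\{a<\delta'\}$ the function $A$ does not depend on $y$. There we have $H(z,\theta)=f(z,\theta+\psi(s))$ with $\psi'=A$. Evaluating \eqref{eq:A} at $y=\delta'/(2\sigma'(s))$ gives $|\psi^{(k)}|\lesssim(\sigma')^k$ for $k\ge1$. By Lemma~\ref{lem:param}, the derivatives of $\psi\circ\sigma^{-1}$ are bounded.

In this formula for $H$, replace $f$ by the map in Lemma~\ref{lem:model}(iii). The new $H$ is smooth and controlled, takes its values in sets $\B_M(z)$, and satisfies \eqref{eq:near}. It is a proper local diffeomorphism into $\Omega$, hence a covering map. It is surjective on $\pi_1$, so it is a diffeomorphism.
\end{proof}

\begin{rem}
Step 4 rests on the fact that a bounded 2-form on the hyperbolic plane has a bounded primitive. This keeps the local twists $n_G$ from accumulating. The same phenomenon is familiar from the coarse triviality of central extensions with bounded Euler class \cite{gersten}.
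\end{rem}

\subsection{The Implicit Functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:lyap}--\ref{prop:ab}, it remains to construct $\phi=\phi_1+i\phi_2$ under (b).

We first replace $\rho$ by a smooth function that increases at a definite rate. By Lemma~\ref{lem:param} and a partition of unity, there is a smooth function $\Lambda$ on $\HH$ such that $\Lambda-\log\rho$ is bounded, each derivative of $\Lambda$ of positive order is bounded, and $\Lambda=\log a$ where $a$ is small. The function $\rho$ is nondecreasing in $y$. So the converse part of Lemma~\ref{lem:param}(i) gives $t_1>0$ with
\[
\Lambda(s,e^{t_1}y)-\Lambda(s,e^{-t_1}y)\ge1\qquad\text{on }\HH .
\]
Define
\[
\log\tilde\rho(s,y)=\frac1{2t_1}\int_{-t_1}^{t_1}\Lambda(s,e^ty)\,dt .
\]
Then $\tilde\rho\approx\rho$, all derivatives of $\tilde\rho$ are $\lesssim\rho$, and $y\partial_y\tilde\rho\ge\tilde\rho/(2t_1)$. Also $\tilde\rho=a$ where $a$ is small. Now set
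\[
\phi\big(H(z,\theta)\big)=\tilde\rho(z)\,e^{i\theta},\qquad \phi=0\ \text{ on }\setp .
\]
The zero set of $\phi$ is exactly $\setp$.

All derivatives of $\tilde\rho e^{i\theta}$ are $\lesssim\rho$. Its derivatives along $y\partial_y$ and $\partial_\theta$ are orthogonal and have length $\approx\rho$. Thus both singular values of its differential are $\approx\rho$. Since $H$ is controlled and $d\circ H\approx\rho$, the chain rule shows that on $\Omega$ both singular values of $D\phi$ are $\approx1$, and $\norm{D^2\phi}\lesssim1/d$.

In a tube of some fixed radius, \eqref{eq:near} applies and gives
\[
\phi\big(\Psi(x,u)\big)=\exp\big(-i\,\psi(\sigma^{-1}(x))\big)\,u ,
\]
where $x$ denotes arc length. So $\phi$ is smooth across $\setp$, with bounded second derivatives in that tube. The bounds on the singular values extend to $\setp$ by continuity. This proves \eqref{eq:bounds} and $\norm{D^2\phi}\lesssim1/(1+d)$. Finally, since $|\phi|\lesssim d$,
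\[
\norm{D\chi}\lesssim\norm{D\phi}\,\norm{D^2\phi}+\norm{D\phi}^2+|\phi|\,\norm{D^2\phi}\lesssim1 .\qedhere
\]
\end{proof}

\begin{rem}
Read $(s,y,\theta)$ as ordinary cylindrical coordinates on $\R^3$. By \eqref{eq:near}, $H$ extends to a diffeomorphism of $\R^3$ that maps the axis onto $\setp$. Being controlled, it is quasiconformal. Conversely, quasiconformal maps of $\R^3$ are quasisymmetric, and their normalized rescalings subconverge to homeomorphisms \cite[Chs.~10--11]{heinonen}. So their images of a straight line satisfy (b). Under Assumption~\ref{as:reg}, the paths in Theorem~\ref{thm:main} are therefore exactly the quasiconformal images of a straight line.
\end{rem}

\begin{rem}
The method of \cite{singfree} adds a controller state $\zeta$ and makes $\norm{\xi-\gamma(\zeta)}$ decay exponentially, whatever the knotting of the path. This does not contradict Theorem~\ref{thm:main}, since the velocity is then not a function of $t$ and $\xi$ alone. The theorem identifies the uniformly regular paths for which the performance in (d) or (e) can be achieved without such a state.
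\end{rem}

\section{Examples}\label{sec:examples}

Condition (b) is easy to test for common classes of paths.

\begin{cor}\label{cor:planar}
A path that lies in a plane of $\R^3$ and satisfies Assumption~\ref{as:reg} has the properties in Theorem~\ref{thm:main} if and only if it has bounded turning.
\end{cor}

\begin{proof}
Under bounded turning, every rescaled limit is a line in a plane. By the Schoenflies theorem, a homeomorphism of that plane straightens it. So it is unknotted.
\end{proof}

\begin{cor}\label{cor:ends}
Suppose that Assumption~\ref{as:reg} holds and that $\gamma'$ has limits $\mathbf t_\pm$ at $\pm\infty$. Then $\setp$ has the properties in Theorem~\ref{thm:main} if and only if it is unknotted and $\mathbf t_+\ne-\mathbf t_-$. In particular, the image of a polynomial embedding $\R\to\R^3$, if it satisfies Assumption~\ref{as:reg}, has these properties if and only if it is unknotted and the degree is odd.
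\end{cor}

\begin{proof}
If $\mathbf t_+=-\mathbf t_-$, then $\norm{\gamma(x)-\gamma(-x)}=o(x)$ as $x\to\infty$, while the arc between these points has diameter $\gtrsim x$. So bounded turning fails.

Otherwise $(\mathbf t_++\mathbf t_-)^\top\gamma'$ has a positive lower bound outside a compact interval. Together with Assumption~\ref{as:reg}, this makes $\gamma$ bi-Lipschitz, so $\setp$ has bounded turning. Each rescaled limit is then a straight line, a union of two distinct rays, or a similar copy of $\setp$. The first two are planar and hence unknotted.

For a polynomial embedding of degree $n$, we have $\mathbf t_-=(-1)^{n-1}\mathbf t_+$.
\end{proof}

Thus no field satisfies (d) or (e) for the parabola $(t,t^2,0)$. The twisted cubic $(t,t^2,t^3)$ does have a description that satisfies \eqref{eq:bounds}, although the obvious functions $\xi_2-\xi_1^2$ and $\xi_3-\xi_1^3$ do not provide one.

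One might hope that unknottedness and bounded turning always suffice. The next example shows that they do not.

\begin{exmp}\label{ex:chain}
We work near the plane $\xi_3=0$. Let the \emph{finger} $\mathcal F_0$ consist of a thin band along the broken line from $(1,0)$ through $(1,2)$ to $(3,2)$, together with the unit disc centered at $(4,2)$, which we call its \emph{eye}. Put $\mathcal F_i=4^i\mathcal F_0$ for $i\in\Z$. The band of $\mathcal F_{i+1}$ crosses the eye of $\mathcal F_i$. Bend the bands slightly out of the plane, self-similarly, so that each passes under the first rim of that eye and over the second. To \emph{attach} a finger to the $\xi_1$-axis means to replace its base segment by the rest of its boundary, with corners rounded.

Let $\setp$ be the axis with, for each $n\ge1$, the chain $\mathcal F_1,\dots,\mathcal F_n$ attached after translation by $(100^n,0,0)$. The smallest fingers have a fixed size, and the others are enlarged copies. Hence Assumption~\ref{as:reg} holds. By self-similarity, the length of every arc is at most a constant times its chord.

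In each chain the last eye is empty, so the last finger can be retracted. The preceding eye is then empty, and so on. The chains lie in disjoint balls, so a diffeomorphism of $\R^3$ carries $\setp$ onto a straight line.

Now rescale about $(100^n,0,0)$ by the factor $4^{\lfloor n/2\rfloor}$. The limit $\setp_\infty$ is the axis with all the fingers $\mathcal F_i$, $i\in\Z$, attached. The part of its complement in $\{\xi_1\le0\}$ deformation retracts onto the punctured plane $\xi_1=0$. So the fundamental group can be computed in $\{\xi_1>0\}$, where the diagram is locally finite.

We color the diagram by $\Z/3$, with the usual rule that a strand of color $j$ passing under color $k$ continues with color $2k-j$. Give the axis color $0$ and the rim of the $i$th eye color $(-1)^i$. Both edges of the next band pass under this rim. They change from $0$ to $2(-1)^i=(-1)^{i+1}$, which is the color of their own eye. The rim in turn passes under these two equally colored edges, and so recovers its color.

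The coloring is therefore consistent. Sending a meridian of color $k$ to the permutation $j\mapsto2k-j$ defines a homomorphism from $\pi_1(\R^3\setminus\setp_\infty)$ onto the symmetric group on three letters. Thus (b) fails, and no field satisfies (d) or (e) for $\setp$.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

For uniformly regular unbounded paths in 3D, global exponential path following by a locally Lipschitz field with linear growth in the distance is possible exactly when the path is uniformly unknotted. Whenever it is possible, the standard guiding vector field achieves it for a suitable pair of implicit functions, without singular points and with a global ISS estimate. Within this class, neither time dependence nor a different structure of the field enlarges the set of paths that can be followed in this way. The results concern the integral curves of the field. Explicit constants, a practical algorithm for the implicit functions, and the corresponding question for nonholonomic vehicles are not addressed here.

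\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Assumption~\ref{as:reg} has two elementary consequences. The map $\gamma$ is uniformly bi-Lipschitz on intervals of any given length. Also, an arc of bounded diameter has bounded length, as one sees from the volume of the tube around it.

A compact arc of bounded turning in $\R^3$ is a quasisymmetric image of an interval, with $\eta$ depending only on the turning constant \cite[Section 4]{tv80}; see also \cite[Ch.~15]{heinonen}. Apply this to $\gamma([-n,n])$, normalize so that $0$ and $1$ go to $\gamma(0)$ and $\gamma(1)$, and pass to a limit. We obtain a quasisymmetric homeomorphism $g_0:\R\to\setp$.

Put $s_j=g_0^{-1}(\gamma(j))$ for $j\in\Z$. Call the intervals $[s_j,s_{j+1}]$ \emph{gaps}, and let $l_j$ be their lengths. Since $g_0^{-1}$ is quasisymmetric, $l_{j+1}\approx l_j$. We can therefore choose a smooth function $S$ with $S(j)=s_j$ such that, on $[j,j+1]$, $S'\approx l_j$ and $|S^{(k)}|\lesssim l_j$ for each $k\ge2$. Then $\sigma=S^{-1}$ satisfies the stated derivative bounds.

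The increasing homeomorphism $\varphi=g_0^{-1}\circ\gamma\circ\sigma$ of $\R$ fixes every $s_j$. It is uniformly quasisymmetric on the union of any bounded number of consecutive gaps. Let $I$ and $I'$ be adjacent intervals of equal length.

If each contains a whole gap, then $|\varphi(I)|\approx|I|=|I'|\approx|\varphi(I')|$, because neighboring gaps are comparable. If one of them, say $I$, contains no whole gap, then $\diam g_0(I\cup I')\lesssim\diam g_0(I)\le2$. So $I\cup I'$ meets boundedly many gaps, and again $|\varphi(I)|\approx|\varphi(I')|$. This comparison of adjacent intervals implies that $\varphi$ is quasisymmetric \cite[Ch.~10]{heinonen}. Hence so is $g=g_0\circ\varphi$.

For (i), let $I=[s-y,s+y]$ and $I'=[s'-y',s'+y']$, and let $J$ be the smallest interval containing both. By \eqref{eq:hyp}, a bound on $\dist_\HH(z,z')$ is equivalent to bounds on $|J|/|I|$ and $|J|/|I'|$. By quasisymmetry of $g$ and $g^{-1}$, these are equivalent to bounds on $\diam g(J)/\rho(z)$ and $\diam g(J)/\rho(z')$. Bounded turning gives
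\[
\diam g(J)\approx\rho(z)+\rho(z')+\norm{g(s)-g(s')},
\]
and (i) follows.

For (ii), let $a(z)\le2$. For a small fixed $c_0>0$, the interval $[s-c_0y,s+c_0y]$ meets at most three gaps. There $g$ multiplies distances by a factor $\approx\sigma'(s)$. So $\rho(z)\approx\rho(s,c_0y)\approx a(z)$. The bound for $a\ge2$ follows because $\rho$ is nondecreasing in $y$.
\end{proof}

\end{document}
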